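# Angle Embeddings from Phase-only Measurements: A Short Proof by Counting Signs

Claude

*Autonomous unpublished manuscript*

**Abstract—We give a short proof of Boufounos's theorem that, with high probability, the phases of i.i.d. complex Gaussian measurements preserve the angles between all nonzero real sparse signals up to an additive error. The normalized difference between two phases is the probability that a random line separates them. This turns phase measurements into sign measurements, whose possible outcomes can be counted. The proof needs no covering of the signal set and no estimate for measurements near zero, where the phase is discontinuous. Its only concentration tool is Hoeffding's bound. It yields the theorem with its original constants, and in fact with twice the decay rate in the failure probability.**

## I. Introduction

Compressive sensing (CS) rests on the fact that a few random linear measurements retain the geometry of all sparse signals at once [1], [2]. Much of this geometry survives when the magnitudes of the measurements are discarded. The main theorem of Boufounos [3, Thm. 3.2] makes this precise for complex Gaussian measurements: the mean phase difference between the measurements of two real sparse signals approximates the angle between the signals, uniformly over all pairs.

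In this paper we prove that theorem, including its explicit probability bound, by an elementary argument. We rotate each complex measurement by a random angle and keep only the sign of its real part. For every fixed measurement matrix, the resulting Hamming distance equals the mean phase difference on average. Sparse signals produce few sign patterns, so a union bound over patterns can take the place of an approximation of the signals.

The closest earlier arguments concern 1-bit CS [4]. Jacques et al. [5] establish a binary angle embedding by covering the sparse signals. They also count sign patterns, in order to bound the reconstruction error from below. Bilyk and Lacey [6] derive the binary embedding from empirical process inequalities for Vapnik–Chervonenkis classes. We share their combinatorial viewpoint but do not need those inequalities.

Our union bound uses the auxiliary, or ghost, sample of Vapnik and Chervonenkis [7]. Enlarging that sample to improve the exponent goes back to Devroye [8]. Arranging it in exchangeable groups and removing it with Jensen's inequality follows Catoni [9]. Our contribution is the exact passage from phases to signs, and the short proof that results from combining it with these ideas.

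Section II fixes notation and reviews the original argument. Section III contains the whole proof. Section IV compares the approaches and notes two extensions.

## II. Background

### A. Sign Measurements

Fix integers $M\ge1$ and $1\le K\le N$, and let $\mathcal S_K$ be the set of nonzero vectors in $\mathbb R^N$ with at most $K$ nonzero entries. The normalized angle between two nonzero signals is

$$d_\angle(\mathbf x,\mathbf x')=\frac1\pi\arccos\frac{\langle\mathbf x,\mathbf x'\rangle}{\|\mathbf x\|_2\|\mathbf x'\|_2}.$$

We set $\operatorname{sign}(0)=+1$. For a real row vector $\mathbf g$, let $b_{\mathbf x,\mathbf x'}(\mathbf g)$ equal $1$ if $\operatorname{sign}(\mathbf g\mathbf x)\ne\operatorname{sign}(\mathbf g\mathbf x')$, and $0$ otherwise.

We use one geometric fact. *A uniformly random line through the origin of a plane separates two unit vectors at angle $\alpha\in[0,\pi]$ with probability $\alpha/\pi$.* Indeed, it separates them when it crosses the arc of length $\alpha$ joining them, and its direction is uniform modulo $\pi$. Projecting a standard normal vector $\mathbf g$ onto the span of $\mathbf x$ and $\mathbf x'$ gives the familiar identity [10], which is immediate if the signals are collinear:

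$$E\{b_{\mathbf x,\mathbf x'}(\mathbf g)\}=d_\angle(\mathbf x,\mathbf x'). \tag{1}$$

We also use Hoeffding's bound [11]: if $X_1,\dots,X_M$ are independent and take values in $[0,1]$, then

$$E\left\{e^{\lambda\sum_m(X_m-E\{X_m\})}\right\}\le e^{\lambda^2M/8}\quad\text{for all }\lambda\in\mathbb R. \tag{2}$$

### B. Phase Measurements

Let $\mathbf A\in\mathbb C^{M\times N}$ have i.i.d. standard complex normal entries and rows $\mathbf a_m$. A real signal is observed through

$$\mathbf y=\angle(\mathbf A\mathbf x), \tag{3}$$

where $\angle$ is the entrywise principal angle. We take $\angle(0)=0$; Section IV shows that this choice is immaterial. If $\mathbf x,\mathbf x'$ have measurements $\mathbf y,\mathbf y'$, their mean phase difference is

$$d_{\mathbf A}(\mathbf x,\mathbf x')=\frac1M\sum_{m=1}^M\frac1\pi\left|\angle\left(e^{i(y_m-y'_m)}\right)\right|.$$

The embedding property of interest is

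$$\left|d_{\mathbf A}(\mathbf x,\mathbf x')-d_\angle(\mathbf x,\mathbf x')\right|\le\epsilon. \tag{4}$$

In [3], (4) is first obtained for finite sets. Its extension to $\mathcal S_K$ is sketched by appeal to the covering argument of [12] and the Lipschitz continuity of the phase difference. That continuity is with respect to the phases, whereas a covering perturbs the signals, and the map (3) is discontinuous. For example, if $K\ge3$, some $\mathbf x\in\mathcal S_K$ has $\mathbf a_1\mathbf x=0$. If $\mathbf v$ has the same support and $\mathbf a_1\mathbf v\neq0$, then the first phases of $\mathbf x\pm\delta\mathbf v$ are opposite for every $\delta>0$.

A complete covering proof must therefore also control the measurements near zero. Chen and Ng [13] identify such control as the main difficulty in their covering proof of uniform exact recovery. The argument below does not need it.

## III. Phase Embeddings by Counting

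### A. From Phases to Signs

Draw $\theta_1,\dots,\theta_M$ uniformly from $(-\pi/2,\pi/2)$, independently of each other and of $\mathbf A$, and set

$$\mathbf g_m=\sqrt2\,\Re\{e^{-i\theta_m}\mathbf a_m\}.$$

The complex normal distribution is rotation invariant, so the $\mathbf g_m$ are independent standard real normal vectors.

For real $\mathbf x$ we have $\mathbf g_m\mathbf x=\sqrt2\,|\mathbf a_m\mathbf x|\cos(y_m-\theta_m)$, and hence

$$\operatorname{sign}(\mathbf g_m\mathbf x)=\operatorname{sign}\cos(y_m-\theta_m).$$

This also holds when $\mathbf a_m\mathbf x=0$, since both sides are then $+1$. The sign thus records on which side of the line perpendicular to $e^{i\theta_m}$ the point $e^{iy_m}$ lies. That line is uniformly random, so

$$E\{b_{\mathbf x,\mathbf x'}(\mathbf g_m)\mid\mathbf A\}=\frac1\pi\left|\angle\left(e^{i(y_m-y'_m)}\right)\right|. \tag{5}$$

Here and below, conditioning on $\mathbf A$ means fixing it and integrating over the auxiliary variables. In particular, (5) holds for every matrix and every pair of signals.

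By (1) and (5), the $M$ independent terms averaged in $d_{\mathbf A}$ have mean $d_\angle$. Markov's inequality and (2) with $\lambda=\pm4\epsilon$ show that a fixed pair violates (4) with probability at most $2e^{-2\epsilon^2M}$. Summing over pairs recovers, in passing, the finite result of [3].

*Theorem 3.1:* Let $\epsilon>0$, and measure a fixed set of $L$ nonzero real signals by (3), with $\mathbf A$ i.i.d. standard complex normal. Then (4) holds for all pairs in the set with probability greater than $1-2L^2e^{-2\epsilon^2M}$.

### B. Counting Sign Patterns

We use the classical recursion for hyperplane arrangements (see, e.g., [14]). Let $R(n,k)$ be the largest number of sign patterns that $n$ linear forms can produce on a real vector space of dimension $k$. Then $R(0,k)=R(n,0)=1$.

For $n,k\ge1$, the patterns of the first $n-1$ forms partition the space into convex cells. If the last form is zero, it splits no cell. Otherwise, every cell that it splits in two meets its kernel, by convexity, and that kernel has dimension $k-1$. Therefore

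$$R(n,k)\le R(n-1,k)+R(n-1,k-1).$$

For $0<t\le1$, the quantity $t^{-k}(1+t)^n$ is at least $1$ and satisfies this recursion with equality. By induction, $R(n,k)\le t^{-k}(1+t)^n\le t^{-k}e^{nt}$.

The set $\mathcal S_K$ lies in $\binom NK$ subspaces of dimension $K$. Given $0<\epsilon<1$, take $n=4M$ and $t=(\epsilon/8)^2$. For every $\mathbf H\in\mathbb R^{4M\times N}$, the number of patterns $\operatorname{sign}(\mathbf H\mathbf x)$ with $\mathbf x\in\mathcal S_K$ is then at most

$$Q=\binom NK\left(\frac8\epsilon\right)^{2K}e^{\epsilon^2M/16}. \tag{6}$$

### C. Embedding All Sparse Signals

Let $p$ be the probability that (4) fails for some $\mathbf x,\mathbf x'\in\mathcal S_K$. Both distances lie in $[0,1]$, so $p=0$ if $\epsilon\ge1$. Assume $0<\epsilon<1$.

We hide each $\mathbf g_m$ among three independent copies. Draw $\mathbf J=(J_1,\dots,J_M)$ uniformly from $\{1,2,3,4\}^M$, independently of everything so far. Set $\mathbf h_{m,J_m}=\mathbf g_m$, and let the other three vectors $\mathbf h_{m,j}$ be fresh standard normal vectors. Stack all $4M$ rows into a matrix $\mathbf H$. Given any value of $\mathbf J$, these rows are i.i.d. standard normal, so $\mathbf H$ is independent of $\mathbf J$. Define

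$$T_{\mathbf x,\mathbf x'}=\sum_{m=1}^M\Big(b_{\mathbf x,\mathbf x'}(\mathbf h_{m,J_m})-\frac14\sum_{j=1}^4b_{\mathbf x,\mathbf x'}(\mathbf h_{m,j})\Big),\qquad W=\max_{\mathbf x,\mathbf x'\in\mathcal S_K}e^{3\epsilon|T_{\mathbf x,\mathbf x'}|}.$$

The maximum is over finitely many values. (The failure event and the events $\{W>w\}$ are projections of Borel sets, hence measurable.) We estimate $W$ in two ways.

First fix $\mathbf H$. As a function of $\mathbf J$, the sum $T_{\mathbf x,\mathbf x'}$ is determined by $\operatorname{sign}(\mathbf H\mathbf x)$ and $\operatorname{sign}(\mathbf H\mathbf x')$. By (6), at most $Q^2$ such functions occur. Each is a sum of $M$ independent $\{0,1\}$-valued variables minus their means. Bounding the maximum by a sum and applying (2) with $\lambda=\pm3\epsilon$ gives

$$E\{W\mid\mathbf H\}\le2Q^2e^{9\epsilon^2M/8}. \tag{7}$$

Now fix $\mathbf A$ instead. Applying (5) to the hidden rows and (1) to the fresh ones gives, for every pair,

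$$E\{T_{\mathbf x,\mathbf x'}\mid\mathbf A\}=\frac{3M}4\big(d_{\mathbf A}(\mathbf x,\mathbf x')-d_\angle(\mathbf x,\mathbf x')\big).$$

If some pair violates (4) for this $\mathbf A$, then Jensen's inequality, applied to that pair, gives

$$E\{W\mid\mathbf A\}\ge e^{3\epsilon|E\{T_{\mathbf x,\mathbf x'}\mid\mathbf A\}|}\ge e^{9\epsilon^2M/4}. \tag{8}$$

Taking expectations in (7) and (8), we obtain

$$p\,e^{9\epsilon^2M/4}\le E\{W\}\le2Q^2e^{9\epsilon^2M/8}.$$

Substituting (6) yields

$$p\le2\binom NK^2\left(\frac8\epsilon\right)^{4K}e^{-\epsilon^2M}. \tag{9}$$

Finally, $p\le\sqrt p$ and $\binom NK\le(eN/K)^K$, so

$$p\le\sqrt2\left(\frac{eN}K\right)^{K}\left(\frac8\epsilon\right)^{2K}e^{-\epsilon^2M/2}<2\left(\frac{12e}\epsilon\frac NK\right)^{2K}e^{-\epsilon^2M/2}.$$

This completes the proof of the main theorem of [3], together with a sharper bound.

*Theorem 3.2:* Let $M\ge1$, $1\le K\le N$ and $\epsilon>0$, and let $\mathbf A\in\mathbb C^{M\times N}$ have i.i.d. standard complex normal entries. With probability greater than

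$$1-2e^{2K\log\left(\frac{12e}{\epsilon}\frac NK\right)-\frac{\epsilon^2M}2},$$

inequality (4) holds simultaneously for all nonzero $K$-sparse $\mathbf x,\mathbf x'\in\mathbb R^N$. Moreover, the failure probability $p$ satisfies (9).

In terms of measurements, for $\epsilon,\eta\in(0,1)$ the embedding holds with probability at least $1-\eta$ as soon as

$$M\ge\frac1{\epsilon^2}\left(2K\log\frac{eN}K+4K\log\frac8\epsilon+\log\frac2\eta\right).$$

## IV. Discussion and Conclusion

Like a covering proof, our argument needs the mean of a single phase difference and Hoeffding's bound. The usual covering route then needs a net, a bound on the number of small measurements, a uniform bound on the measurements of the perturbations, and a choice of scales that balances these errors. Here those steps are replaced by the count (6) and two estimates of one random variable. No signal is approximated, so the tolerance $\epsilon$ is never divided among error terms. The identity (5) that makes this possible also supplies the mean.

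Groups of four rows are chosen for the constants. With groups of $r$ rows, the same computation gives the factor $e^{-2(1-1/r)^2\epsilon^2M}$ before the patterns are counted. Four is the smallest $r$ for which $2(1-1/r)^2>1$, which leaves room for both the count and the final square root.

The convention $\angle(0)=0$ does not restrict Thm. 3.2. Almost surely, on each set of $K$ coordinates, any $K$ or fewer of the $2M$ vectors $\Re\{\mathbf a_m\},\Im\{\mathbf a_m\}$ are linearly independent. Let $\mathbf x\ne\mathbf 0$ be supported on such a set. The vectors belonging to its vanishing measurements are orthogonal to $\mathbf x$, so they number fewer than $K$ and are independent. Whatever phases $y_m$ are assigned to these measurements, some real $\mathbf v$ on the same coordinates therefore satisfies $\mathbf a_m\mathbf v=e^{iy_m}$ for all of them. As $\delta\downarrow0$, the phases of $\mathbf x+\delta\mathbf v$ tend to $\mathbf y$ modulo $2\pi$. Treating $\mathbf x'$ likewise, we see that (4) passes to the limit.

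Two extensions follow from the same proof, with $\angle(0)=0$. First, sparsity enters only through (6). Thus (9) holds for the nonzero signals in any fixed union of $L$ real subspaces of dimension $K$, with $L$ in place of $\binom NK$. Second, for complex signals the map $\mathbf x\mapsto\sqrt2\,\Re\{e^{-i\theta_m}\mathbf a_m\mathbf x\}$ is a standard normal linear form on $\mathbb C^N\cong\mathbb R^{2N}$, and each support spans $2K$ real dimensions. Thus (9) holds for nonzero complex $K$-sparse signals with $(8/\epsilon)^{8K}$ in place of $(8/\epsilon)^{4K}$, provided $d_\angle$ is defined using $\Re\langle\mathbf x,\mathbf x'\rangle$.

As in [3], our measurement bound contains a term in $\log(1/\epsilon)$. For sign measurements, [6] removes that term using deeper tools and unspecified constants. The additive guarantee (4) also does not by itself give exact reconstruction, which has been established by other methods for a fixed signal in [15] and uniformly in [13].
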